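\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\title{Inverting random functions: discrete MLE by arithmetic and geometric means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Steel and Sz\'ekely on the
number of samples that parametric maximum likelihood estimation (MLE) needs in
order to recover a discrete parameter. Section~\ref{one} describes the setting.
In Section~\ref{two} we derive the theorem, with a smaller constant, from the
inequality of arithmetic and geometric means and one use of Markov's inequality.
The same proof lowers the exponent of the variational distance from $4$ to $2$,
and a construction shows that this is best possible.
\end{abstract}

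\maketitle

\section{Review of parametric random functions}\label{one}

We work in the framework of Steel and Sz\'ekely \cite{inv1,inv2,inv3}, and begin
with the definitions that we need from it.

Let $A$ and $U$ be finite sets, with $|A|\geq 2$. Each $a\in A$ carries a
non-empty set $\Theta(a)$ of parameters, on which no structure is imposed. Put
$B=\{(a,\theta):\ a\in A,\ \theta\in\Theta(a)\}$. A {\em parametric random
function} $\Xi:B\rightarrow U$ attaches a $U$-valued random variable
$\xi_{(a,\theta)}$ to every pair in $B$. The {\em variational distance} of two
probability distributions $p,q$ on $U$ is
\[
d(p,q)=\sum_{u\in U}|p(u)-q(u)|\ \in[0,2].
\]

We observe $k$ independent copies $X_1,\ldots,X_k$ of $\xi_{(a,\theta)}$ and wish
to recover $a$. For any function $r:U\rightarrow[0,\infty)$, whether or not its
values sum to $1$, define its {\em likelihood} by
\[
L(r)=\prod_{i=1}^k r(X_i).
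\]
The likelihood of a pair in $B$ is that of the corresponding distribution.
{\em Maximum likelihood estimation} (MLE) returns an element $a'\in A$ such that
the likelihood of each pair in $B$ is equalled or exceeded by that of some pair
with first coordinate $a'$; ties are broken at random. In particular, if
$(a,\theta)$ has strictly larger likelihood than every $(b,\theta')$ with
$b\neq a$, then $a$ is the only such element. As in \cite{inv3}, we write
$[R^{(k)}]'_{(a,\theta)}$ for the probability that MLE returns $a$.

The model comes from phylogeny reconstruction, where $a$ is a tree, $\theta$
lists its edge parameters, and $U$ is the set of site patterns. Consistency of
MLE goes back to Wald \cite{wald}, and for trees to Chang \cite{chang}. An
explicit bound on $k$ was given in \cite{inv2}, but it involves the least
positive probability of a value of $\xi_{(a,\theta)}$. The main theorem of
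\cite{inv3} removes this dependence. Its proof locates the empirical distribution
of the sample relative to the true and the competing distributions. It needs tail
bounds for both the Kullback--Leibler and the variational distance, and combines
them by the triangle inequality and Pinsker's inequality. Later work on MLE over
a finite alphabet, such as \cite[Lemma~4.2]{vinayak}, uses sharper tail bounds,
but again passes through Pinsker's inequality. (For trees with discretized edge
lengths, Roch and Sly \cite{rochsly} obtain much stronger bounds from the
structure of the model.)

In Section~\ref{two} we bound the likelihood ratio directly. We replace the true
distribution and a competitor by their pointwise minimum and maximum. This
preserves the product of the two likelihoods and lowers the product of the two
total masses. The inequality of arithmetic and geometric means (AM--GM) turns
this loss of mass into a loss of likelihood, for all competitors at once. No
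distance from the empirical distribution to a competitor is estimated, and
Pinsker's inequality, the triangle inequality and the second tail bound all
disappear.

The ingredients are classical. The passage to the minimum and maximum is the
device in the usual proofs of Le Cam's inequality and of the Bretagnolle--Huber
inequality \cite{bh}; see \cite[Section~2.4]{tsybakov}. Our one random quantity is
Pearson's chi-square statistic, up to normalization, and its mean is also used in
\cite{pan03} and \cite[Lemma~3.1]{inv3}. In logarithmic form, our two uses of
AM--GM are Gibbs' inequality and the familiar comparison of the Kullback--Leibler
distance with chi-square. Our contribution is the way these are put together.

\section{The number of samples needed by MLE}\label{two}

Fix $(a,\theta)\in B$ and let $p$ be the distribution of $\xi_{(a,\theta)}$. Call
$q$ a {\em competitor} if it is the distribution of some $\xi_{(b,\theta')}$ with
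$b\neq a$. Let $U^+=\{u:\ p(u)>0\}$, and suppose that
\begin{equation}\label{sep}
d:=d_{(a,\theta)}=\inf\{d(p,q):\ q\mbox{ is a competitor}\}>0.
\end{equation}
Theorem~3.3 of \cite{inv3} states that $[R^{(k)}]'_{(a,\theta)}\geq1-\epsilon$
whenever $\epsilon>0$ and
\begin{equation}\label{ss}
k\geq\frac{c_1|U^+|}{\epsilon d^4},\qquad
c_1=\frac{2}{(2-\sqrt3)^2}=14+8\sqrt3>27.
\end{equation}
A remark there raises the possibility of a smaller exponent of $d$.
Theorem~\ref{main} below contains both their result and such an improvement.

We need two more pieces of notation. Discarding an event of probability zero, we
take every $X_i$ to lie in $U^+$. Let $\hat p(u)$ be the proportion of the sample
that equals $u$, and put
\[
Z=\frac1k\sum_{i=1}^k\frac{\hat p(X_i)}{p(X_i)}
 =\sum_{u\in U^+}\frac{\hat p(u)^2}{p(u)}.
\]
As $k\hat p(u)$ is binomial, $\EE[\hat p(u)^2]=p(u)^2+p(u)(1-p(u))/k$, and so
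\begin{equation}\label{mean}
\EE[Z-1]=\frac{|U^+|-1}{k}.
\end{equation}

\begin{lemma}\label{mass}
Every function $r:U\rightarrow[0,\infty)$ satisfies
\[
\left(\frac{L(r)}{L(p)}\right)^{1/k}\leq Z\sum_{u\in U}r(u).
\]
In particular, taking $r=p$, we have $Z\geq1$.
\end{lemma}

\begin{proof}
Write $r/p=(\hat p/p)(r/\hat p)$ at each sample point, and apply AM--GM to each of
the two factors:
\[
\left(\prod_{i=1}^k\frac{\hat p(X_i)}{p(X_i)}\right)^{1/k}
\left(\prod_{i=1}^k\frac{r(X_i)}{\hat p(X_i)}\right)^{1/k}
\leq Z\cdot\frac1k\sum_{i=1}^k\frac{r(X_i)}{\hat p(X_i)}
=Z\sum_{u:\,\hat p(u)>0}r(u).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $\Xi:B\rightarrow U$ be a parametric random function, and let
$(a,\theta)\in B$ satisfy {\rm(\ref{sep})}. Then, for every $k\geq1$,
\[
1-[R^{(k)}]'_{(a,\theta)}\ \leq\ \frac{(8-d^2)(|U^+|-1)}{kd^2}
\ \leq\ \frac{16(|U^+|-1)}{kd^4}.
\]
Hence MLE returns $a$ with probability at least $1-\epsilon$ under condition
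{\rm(\ref{ss})}, even with $16$ in place of $c_1$, and also whenever
$k\geq 8|U^+|/(\epsilon d^2)$.
\end{theorem}

\begin{proof}
Let $q$ be a competitor. The functions $\min(p,q)$ and $\max(p,q)$ equal
$\frac12(p+q\mp|p-q|)$, so their values sum to $1\mp\frac12d(p,q)$. Their product
is $pq$. By Lemma~\ref{mass},
\begin{equation}\label{key}
\left(\frac{L(q)}{L(p)}\right)^{1/k}
=\left(\frac{L(\min(p,q))}{L(p)}\cdot\frac{L(\max(p,q))}{L(p)}\right)^{1/k}
\leq Z^2\left(1-\frac{d^2}{4}\right).
\end{equation}
The right-hand side does not depend on $q$, and is at most $Z^2(1-d^2/8)^2$. Thus
MLE returns $a$ whenever $Z<8/(8-d^2)$. Markov's inequality for the non-negative
variable $Z-1$, with (\ref{mean}), gives
\[
1-[R^{(k)}]'_{(a,\theta)}\leq\PP\left[Z-1\geq\frac{d^2}{8-d^2}\right]
\leq\frac{(8-d^2)(|U^+|-1)}{kd^2}.
\]
Finally, $d^2(8-d^2)=16-(4-d^2)^2\leq16$.
\end{proof}

This completes the proof of the theorem of Steel and Sz\'ekely. The rest of the
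paper concerns the sharpness and the use of the bound.

\medskip
{\bf Remarks}
\begin{itemize}
\item
Since (\ref{key}) is uniform in $q$, it also bounds the supremum of the competing
likelihoods, attained or not. So Theorem~\ref{main} remains true if MLE is
defined by comparing suprema over the sets $\Theta(b)$, with any rule for ties.

\item
The exponent $2$ is not special to our method. Granted Pinsker's inequality, it
can also be reached by running the argument of \cite{inv3} with different
thresholds in its two tail bounds.

\item
A deeper estimate improves the dependence on $\epsilon$. If AM--GM is applied only
to the second factor in Lemma~\ref{mass}, we get (\ref{key}) with
$G=(L(\hat p)/L(p))^{1/k}$ in place of $Z$. Agrawal \cite[Theorem~I.3]{agrawal}
proved that $\EE[G^t]\leq(1-t/k)^{-(|U^+|-1)}$ for $0\leq t<k$. Markov's
inequality with $t=k/2$ then gives
\[
1-[R^{(k)}]'_{(a,\theta)}\leq 2^{|U^+|-1}(1-d^2/4)^{k/4},
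\]
so that $k\geq16\,d^{-2}\bigl(|U^+|\ln2+\ln(1/\epsilon)\bigr)$ samples suffice.
\end{itemize}

\subsection{Construction to show that $k$ must grow like $|U^+|/d^2$}

The need for linear growth in $|U^+|$ is the subject of
\cite[Section~3.1]{inv3}. Here we show that, for fixed $\epsilon$, the order
$|U^+|/d^2$ is right in both variables together. We use the perturbations of the
uniform distribution that appear in Paninski's work on testing \cite{pan08}.

Let $A=\{a,b\}$, $U=\{1,\ldots,n\}\times\{-1,1\}$ and $0<d\leq\frac14$. Give $a$ a
single parameter, with $p$ uniform on $U$. Let $\Theta(b)=\{-1,1\}^n$, and attach
to $\sigma\in\Theta(b)$ the distribution
\[
q_\sigma(j,s)=\frac{1+d\sigma_js}{2n}.
\]
Then $|U^+|=2n$ and $d(p,q_\sigma)=d$ for all $\sigma$. We claim that if
$n\leq k\leq n/(16d^2)$, then MLE returns $a$ with probability at most $16/n$.

Let $D_j$ be the sum of the second coordinates of those sample points whose first
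coordinate is $j$, and let $S=\sum_j|D_j|$. Choose $\sigma$ so that
$\sigma_jD_j=|D_j|$ for all $j$. Since $\ln(1+x)\geq x-x^2$ for $|x|\leq\frac12$,
\[
\ln\bigl(L(q_\sigma)/L(p)\bigr)\geq dS-kd^2.
\]
Therefore MLE can return $a$ only if $S\leq kd$, and $kd\leq\frac14\sqrt{kn}$.

Put $\lambda=k/n\geq1$. Each $D_j$ is a sum of $k$ independent symmetric variables
with values in $\{0,\pm1\}$, each non-zero with probability $1/n$. Thus
$\EE[D_j^2]=\lambda$ and $\EE[D_j^4]\leq\lambda+3\lambda^2\leq4\lambda^2$.
H\"older's inequality gives
\[
\EE|D_j|\geq\frac{\EE[D_j^2]^{3/2}}{\EE[D_j^4]^{1/2}}\geq\frac{\sqrt\lambda}{2},
\]
and so $\EE[S]\geq\frac12\sqrt{kn}$. A function of $k$ independent variables that
moves by at most $c$ when one variable is changed has variance at most $kc^2/4$
\cite[Corollary~3.2]{blm}. For $S$ we may take $c=2$. By Chebyshev's inequality,
\[
\PP\left[S\leq\tfrac14\sqrt{kn}\right]\leq\frac{k}{kn/16}=\frac{16}{n},
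\]
as claimed.

\subsection{Application of Theorem~\ref{main}}

Take the example of \cite[Section~3.3]{inv3}, the two-state symmetric (CFN) model
on the three binary trees with four labelled leaves. There are $16$ site
patterns, so $|U^+|-1\leq15$. If the generating tree and its parameters satisfy
$d\geq H>0$, then by Theorem~\ref{main} MLE finds this tree with probability at
least $1-\epsilon$ from any $k\geq120/(\epsilon H^2)$ sites. Condition (\ref{ss})
asks for about $446/(\epsilon H^4)$ sites.

\end{document}
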